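# Minimum principle sufficiency for nonmonotone linear complementarity problems

Claude

*Autonomous unpublished manuscript*

Ferris and Mangasarian proved that three properties of a solvable monotone linear complementarity problem are equivalent: minimum principle sufficiency (MPS), a weak sharp minimum of the associated quadratic program, and the existence of a nondegenerate solution. We ask for which matrices this equivalence holds for every constant vector that makes the problem solvable. It holds for all sufficient matrices and for no other $P_0$-matrix. Among matrices with nonzero principal minors we also give a complete answer. Up to principal pivoting and permutation, the matrices in question are block triangular. Their diagonal blocks are a $P$-matrix and negatives of $N$-matrices of the second category, and their coupling blocks obey an explicit sign condition. These include problems with $2^n-1$ isolated solutions. Finally, if the linearized problem is required to have exactly the same solutions as the original one, as MPS entails in the monotone case, then the equivalence characterizes the sufficient matrices among all square matrices.

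*Key words:* Minimum principle, linear complementarity, weak sharp minima, sufficient matrices, $N$-matrices.

## 1. Introduction

A solution of a linear complementarity problem (LCP) minimizes $\langle x,Mx+q\rangle$ over the feasible region, and it also minimizes the linearization of this function at that solution. Minimum principle sufficiency (MPS) is the property that every minimizer of the linearization solves the LCP. For positive semidefinite $M$, Ferris and Mangasarian [6, Theorem 13], building on [13], showed that MPS is equivalent both to a weak sharp minimum and to the existence of a nondegenerate solution. Our question is which matrices $M$ admit this equivalence for all $q$ for which the LCP is solvable. Some restriction is needed in each direction. For $M=-1$ and $q=0$, MPS holds, yet the only solution is degenerate. For $M=\begin{bmatrix}0&1\\1&0\end{bmatrix}$ and $q=0$, the solution $(1,0)$ is nondegenerate, yet the linearization at the solution $0$ is minimized by the whole quadrant.

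Burke and Ferris [1] developed the convex theory of weak sharp minima. The closest extension of [6, Theorem 13] is that of Ferris and Pang [7] to monotone affine variational inequalities. Sznajder and Gowda [16] generalized the existence theorem of [7] in a study of piecewise affine functions, and Marcotte and Zhu [14] treated nonlinear variational inequalities under generalized monotonicity. To our knowledge, the matrices for which the equivalence holds have not been determined before.

Section 2 deals with the sufficient matrices of Cottle, Pang and Venkateswaran [4], a class containing all positive semidefinite matrices and all $P$-matrices. Theorem 4 extends the equivalence to this class. Its proof is a short combination of known tools, which are credited where they are used. Theorem 7 is the converse: no other $P_0$-matrix has the property. It also shows that no other matrix at all has the property if MPS is read as equality of the two solution sets.

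Section 3 shows that, with MPS in its original form, there are further matrices outside $P_0$. For example, the equivalence holds for the matrix with diagonal entries $1$ and off-diagonal entries $2$, whose solution sets can be disconnected. The principal result, Theorem 13, lists all matrices with nonzero principal minors for which the equivalence holds. Corollary 16 gives the consequence for finite termination. One case remains open: for the original form of MPS, we do not classify the matrices that have both a negative and a zero principal minor.

We use the following notation. Norms are Euclidean, $e$ is a vector of ones, $e^i$ is the $i$th unit vector, and $x\circ y$ is the componentwise product. We write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$. The normal cone to $S$ at $\bar x$ is $N(\bar x\mid S)$. The submatrix of $M$ with rows $\alpha$ and columns $\beta$ is $M_{\alpha\beta}$, and the empty matrix has determinant $1$. A $P$-matrix has positive principal minors and a $P_0$-matrix has nonnegative ones. If $W$ is a $P$-matrix, then $z\circ Wz\le0$ implies $z=0$, and every LCP with matrix $W$ has exactly one solution [3, Section 3.3].

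## 2. Sufficient matrices

For $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$ put
$$w(x):=Mx+q,\qquad S:=\{x\mid x\ge0,\ w(x)\ge0\},\qquad f(x):=\langle x,w(x)\rangle .$$
The solution set of LCP$(q,M)$ is $\bar S:=\{x\in S\mid f(x)=0\}$. Let $\bar x\in\bar S$ and $\bar w:=w(\bar x)$. An index $i$ is *degenerate* at $\bar x$ if $\bar x_i=\bar w_i=0$. A solution with no such index is *nondegenerate*, and the problem is called nondegenerate if it has such a solution. We have
$$\ell_{\bar x}(x):=\langle\nabla f(\bar x),x-\bar x\rangle=\langle\bar w,x\rangle+\langle\bar x,w(x)\rangle,\qquad f(x)=\ell_{\bar x}(x)+\langle x-\bar x,M(x-\bar x)\rangle. \tag{1}$$
Hence the solution set of the linearized problem is the face
$$F(\bar x):=\operatorname*{argmin}_{x\in S}\langle\nabla f(\bar x),x\rangle=\{x\in S\mid x_i=0\text{ if }\bar w_i>0,\ \ w_i(x)=0\text{ if }\bar x_i>0\}. \tag{2}$$
By Hoffman's bound [9] there is $\tau=\tau(\bar x)>0$ such that
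$$\operatorname{dist}(x,F(\bar x))\le\tau\,\ell_{\bar x}(x)\qquad\forall x\in S. \tag{3}$$
The cone $K(\bar x):=\operatorname{cone}(F(\bar x)-\bar x)$ consists of the vectors $d$ with $d_i=0$ where $\bar w_i>0$, with $(Md)_i=0$ where $\bar x_i>0$, and with $d_i\ge0$ and $(Md)_i\ge0$ at the degenerate indices.

**Definition 1.** The *MPS property* holds at $\bar x\in\bar S$ if $F(\bar x)\subseteq\bar S$. The problem has a *weak sharp minimum* if there is $\mu>0$ with $f(x)\ge\mu\operatorname{dist}(x,\bar S)$ for all $x\in S$. The matrix $M$ has the *equivalence property* if, for every $q$ with $\bar S\ne\emptyset$, the following four statements are equivalent: MPS holds at some solution; MPS holds at every solution; there is a weak sharp minimum; the problem is nondegenerate.

Our converse results use only two consequences of the equivalence property:

(A) For every $q$, if the problem is nondegenerate, then MPS holds at every solution.

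(B) For every $q$, if MPS holds at some solution, then the problem is nondegenerate.

We first record what is true for all matrices.

**Lemma 2.** *Let $M$ be arbitrary, let $H:=M+M^{\mathrm T}$ and let $\bar x\in\bar S$.*

(a) *MPS holds at $\bar x$ if and only if*
$$H(K(\bar x))\subseteq N(\bar x\mid S)+\operatorname{cone}\nabla f(\bar x). \tag{4}$$

(b) *If $\bar x$ is nondegenerate, then MPS holds at $\bar x$.*

(c) *If there is a weak sharp minimum, then MPS holds at $\bar x$.*

**Proof.** (a) By the Farkas lemma, the right side of (4) is the polar of $K(\bar x)$. By (1), $f(x)=\frac12\langle x-\bar x,H(x-\bar x)\rangle$ on $F(\bar x)$. Thus (4) gives $f\le0$ on $F(\bar x)$, which is MPS. Conversely, MPS gives $\langle d,Hd\rangle=0$ on the convex cone $K(\bar x)$. Hence $\langle Hd,d'\rangle=0$ for all $d,d'\in K(\bar x)$, and (4) follows.

(b) This is immediate from (2).

(c) Suppose that $y\in F(\bar x)$ and $y_iw_i(y)>0$. By (2), $i$ is degenerate at $\bar x$. For $0<t\le1$ the point $x^t:=\bar x+t(y-\bar x)$ satisfies
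$$f(x^t)=t^2f(y),\qquad x^t_i=ty_i,\qquad w_i(x^t)=tw_i(y).$$
Every solution has $x_i=0$ or $w_i(x)=0$, so $\operatorname{dist}(x^t,\bar S)\ge t\min\{y_i,w_i(y)/\|M\|\}$. Letting $t\to0$ rules out a weak sharp minimum. □

If $H$ is positive semidefinite, then (4) is equivalent to $K(\bar x)\subseteq\ker H$, which is the normal cone condition (iii) of [6, Theorem 6].

A matrix $M$ is *column sufficient* if $z\circ Mz\le0$ implies $z\circ Mz=0$. It is *row sufficient* if $M^{\mathrm T}$ is column sufficient, and *sufficient* if it is both. For $x\in S$, $\bar x\in\bar S$ and $z=x-\bar x$,
$$z_i(Mz)_i=x_iw_i(x)-\bigl(x_i\bar w_i+\bar x_iw_i(x)\bigr). \tag{5}$$
Taking $x\in\bar S$ shows that
$$M\text{ column sufficient}\ \Rightarrow\ \bar S\subseteq F(\bar x)\quad\forall\bar x\in\bar S. \tag{6}$$
We quote the following results. A new proof of (c) is given in [5].

**Theorem 3.** (a) [4] *Every column sufficient matrix is a $P_0$-matrix.*

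(b) [4] *If $M$ is row sufficient and $S\neq\emptyset$, then $\bar S\ne\emptyset$.*

(c) [17] *If $M$ is sufficient, there is $\kappa\ge0$ such that $\langle z,Mz\rangle+4\kappa\sum_i(z_i(Mz)_i)^+\ge0$ for all $z$.* □

We can now remove monotonicity from [6, Theorem 13].

**Theorem 4.** *Let $M$ be sufficient and let $S\ne\emptyset$. Then $\bar S\ne\emptyset$ and the following are equivalent:*

(i) *MPS, or equivalently* (4), *holds at some solution.*

(ii) *There is a weak sharp minimum.*

(iii) *$F(\bar x)=\bar S$ for every $\bar x\in\bar S$.*

(iv) *The problem is nondegenerate.*

**Proof.** Solvability is Theorem 3(b).

(i)⇒(ii) Let MPS hold at $\bar x$, let $x\in S$ and let $z=x-\bar x$. By (5), $(z_i(Mz)_i)^+\le x_iw_i(x)$. Theorem 3(c) and (1) then give
$$\ell_{\bar x}(x)\le(1+4\kappa)f(x),$$
an estimate familiar from interior point methods [10, 11]. By (3),
$$\operatorname{dist}(x,\bar S)\le\operatorname{dist}(x,F(\bar x))\le\tau(1+4\kappa)f(x).$$

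(ii)⇒(iii) Combine Lemma 2(c) with (6).

(iii)⇒(iv) Fix $\bar x\in\bar S$. As in [6, Theorem 6], we apply the strict complementarity theorem of Goldman and Tucker [8] to the linearized problem. It yields $\hat x\in F(\bar x)=\bar S$ and optimal multipliers $u,v\ge0$ with
$$\bar w+M^{\mathrm T}\bar x=M^{\mathrm T}u+v,\qquad \hat x+v>0,\qquad w(\hat x)+u>0 .$$
Since $\bar x$ also solves the linearized problem, $u\circ\bar w=v\circ\bar x=0$. Therefore
$$(\bar x-u)\circ M^{\mathrm T}(\bar x-u)=(\bar x-u)\circ(v-\bar w)=-u\circ v\le0 .$$
Row sufficiency gives $u\circ v=0$. An index degenerate at $\hat x$ would have $u_iv_i>0$, so $\hat x$ is nondegenerate.

(iv)⇒(i) This is Lemma 2(b). □

**Example 5.** Let $M=\begin{bmatrix}0&1\\-2&0\end{bmatrix}$ and $q=0$. This matrix is sufficient, $S=\bar S=\{0\}\times\mathbb R_+$, and $\bar x=(0,1)$ is nondegenerate. Here $H$ is nonsingular, while the right side of (4) is $\mathbb R\times\{0\}$. So without monotonicity, $H(K(\bar x))$ in (4) cannot be replaced by the whole range of $H$, as it is in [6].

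For the converse we need to concentrate a failure of sufficiency at one index. The next lemma is in the spirit of the pivotal test of Cottle and Guu [2]. We give a direct proof.

**Lemma 6.** *Let $A$ be a $P_0$-matrix that is not column sufficient. Then there are an index set $\alpha$ and an index $k\notin\alpha$ such that*
$$\{(z_k,(Az)_k)\mid \operatorname{supp}z\subseteq\alpha\cup\{k\},\ (Az)_\alpha=0\}=\mathbb R^2. \tag{7}$$

**Proof.** Among the vectors with $z\circ Az\le0$ and $z\circ Az\ne0$, choose one for which $D:=\{i\mid z_i(Az)_i<0\}$ has least cardinality and, subject to this, $\gamma:=\operatorname{supp}z$ has least cardinality. Fix $k\in D$ and put $\alpha:=\gamma\setminus\{k\}$.

Let $\Delta$ be the diagonal matrix with entries $\Delta_i=-(Az)_i/z_i$ for $i\in\gamma$. These entries are positive on $D$ and zero elsewhere. Since $(A_{\gamma\gamma}+\Delta)z_\gamma=0$,
$$0=\det(A_{\gamma\gamma}+\Delta)=\sum_{\beta\subseteq D}\Bigl(\prod_{i\in\beta}\Delta_i\Bigr)\det A_{\gamma\setminus\beta,\gamma\setminus\beta}.$$
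All terms are nonnegative, so all vanish. The terms with $k\in\beta$ add up to $\Delta_k\det(A_{\alpha\alpha}+\Delta_{\alpha\alpha})$. Hence there is $z'\ne0$, supported in $\alpha$, with $(Az')_i=-\Delta_iz'_i$ for $i\in\alpha$. Then $z'\circ Az'\le0$, and negative entries can occur only in $D\setminus\{k\}$. By minimality there are none. Thus $z'_D=0$ and $(Az')_\alpha=0$.

It follows that for every $t$, the vector $(z-tz')\circ A(z-tz')$ agrees with $z\circ Az$ except possibly at $k$, where it equals $z_k\bigl((Az)_k-t(Az')_k\bigr)$. If $(Az')_k=0$, a suitable $t$ reduces the support of $z$, contrary to its choice. So $(Az')_k\ne0$, and a suitable $t$ makes the $k$th product zero. Minimality now forces $D=\{k\}$, and hence $(Az)_\alpha=0$. The pairs $(z_k,(Az)_k)$ and $(0,(Az')_k)$ are linearly independent, which proves (7). □

**Theorem 7.** *For $M\in\mathbb R^{n\times n}$ the following are equivalent:*

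(i) *$M$ is sufficient.*

(ii) *$M$ is a $P_0$-matrix with the equivalence property.*

(iii) *For every $q$ and every $\bar x\in\bar S$, the equality $F(\bar x)=\bar S$ holds if and only if the problem is nondegenerate.*

**Proof.** By Theorems 3(a) and 4, (i) implies (ii) and (iii). For the converses we use a family of test problems. Given $\alpha$ and $k\notin\alpha$, let
$$\bar x:=\sum_{i\in\alpha}e^i,\qquad \bar w:=\sum_{i\notin\alpha\cup\{k\}}e^i,\qquad q:=\bar w-M\bar x. \tag{8}$$
Then $\bar x$ is a solution whose only degenerate index is $k$.

*Condition* (ii) *implies column sufficiency.* Otherwise apply Lemma 6 to $M$ and consider (8). By (7) there are $z,z'\in K(\bar x)$ with $(z_k,(Mz)_k)=(1,0)$ and $(z'_k,(Mz')_k)=(1,1)$. For small $\varepsilon>0$, the point $\bar x+\varepsilon z$ is a nondegenerate solution, while $\bar x+\varepsilon z'\in F(\bar x)\setminus\bar S$. This contradicts (A).

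*Condition* (iii) *implies column sufficiency.* We adapt a construction from [4]. Suppose that $y=Mz$, $z\circ y\le0$ and $z\circ y\neq0$. Let $(a_i,b_i)$ be $(1,0)$ if $y_i=0$, $(0,1)$ if $z_i=0\ne y_i$, and $(0,0)$ otherwise. Put
$$\bar x=z^-+a,\qquad \bar w=y^-+b,\qquad q=\bar w-M\bar x.$$
Then $\bar x$ and $\bar x+z$ are both nondegenerate solutions. By (1), $\ell_{\bar x}(\bar x+z)=-\langle z,y\rangle>0$. So $F(\bar x)\ne\bar S$, contradicting (iii).

*Row sufficiency.* Under either condition $M$ is column sufficient, so $M^{\mathrm T}$ is a $P_0$-matrix. If $M$ is not row sufficient, apply Lemma 6 to $M^{\mathrm T}$ and consider (8). Let $x\in F(\bar x)$ and $d=x-\bar x$. Then $d$ is supported in $\alpha\cup\{k\}$ and $(Md)_\alpha=0$. For every $z$ as in (7),
$$z_k\,w_k(x)=\langle z,Md\rangle=\langle M^{\mathrm T}z,d\rangle=(M^{\mathrm T}z)_k\,x_k .$$
The pair $(z_k,(M^{\mathrm T}z)_k)$ is arbitrary, so $x_k=w_k(x)=0$. Thus $F(\bar x)\subseteq\bar S$, and $F(\bar x)=\bar S$ by (6). But then $k$ is degenerate at every solution. This contradicts both (B) and (iii). □

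## 3. Matrices with nonzero principal minors

We now leave the class $P_0$ and assume instead that no principal minor of $M$ vanishes. Each support then determines at most one solution, so $\bar S$ is finite.

The *principal pivot transform* $M^\alpha$ is the matrix obtained from the system $w=Mx$ by exchanging the roles of $x_\alpha$ and $w_\alpha$. Exchanging all variables gives $M^{-1}$, and a transform of a transform of $M$ is again a transform of $M$. Writing $m_\alpha:=\det M_{\alpha\alpha}$, we have Tucker's formula [3, Section 4.1]
$$\det (M^\alpha)_{\beta\beta}=m_{\alpha\triangle\beta}/m_\alpha , \tag{9}$$
where $\triangle$ denotes symmetric difference. The block of $M^\alpha$ outside $\alpha$ is the Schur complement of $M_{\alpha\alpha}$. In particular, $(M^{\{i\}})_{jk}=M_{jk}-M_{ji}M_{ik}/M_{ii}$ for $j,k\ne i$.

The exchange induces a linear bijection of the vectors $q$ and an affine bijection of the corresponding feasible regions. It preserves $f$, the faces (2) and nondegeneracy. Hence (A), (B) and the equivalence property are invariant under principal pivoting. They are also invariant under simultaneous permutation of rows and columns.

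Call a matrix *admissible* if its principal minors are nonzero and it satisfies (A). Admissibility is preserved by principal pivoting and by positive scaling of rows. It also passes to principal submatrices. Indeed, a violation of (A) by $M_{\delta\delta}$ consists of three points: a nondegenerate solution, a solution $\bar x$, and a point of $F(\bar x)\setminus\bar S$. Extend them by zeros, and for $i\notin\delta$ take $q_i$ so large that $w_i>0$ at all three. This gives a violation by $M$.

We first determine the restrictions imposed by submatrices of orders two and three.

**Lemma 8.** *Let $M$ be admissible and let $i\ne k$.*

(a) *If $M_{ii}M_{kk}>0$ and $m_{\{i,k\}}<0$, then $M_{ik}>0$ and $M_{ki}>0$.*

(b) *If $M_{ii}>0>M_{kk}$, then $M_{ik}\le0$. Moreover $M_{ik}=0$ if $m_{\{i,k\}}<0$, and $M_{ik}<0<M_{ki}$ if $m_{\{i,k\}}>0$.*

**Proof.** We may assume that $n=2$, $i=1$ and $k=2$. Write $m=\det M$.

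Suppose that $M_{11}>0$, and take $q=(0,1)$. Then $0$ is a solution, and $(t,0)\in F(0)\setminus\bar S$ for small $t>0$. By (A) there is no nondegenerate solution. However, $(0,-1/M_{22})$ is one if $M_{22}<0<M_{12}$, and $(M_{12},-M_{11})/m$ is one if $m<0$ and $M_{12}<0$. Excluding these two cases and using $M_{12}M_{21}=M_{11}M_{22}-m$ gives (b), and gives (a) for a positive diagonal.

If the diagonal is negative and $m<0$, then $M^{-1}$ has a positive diagonal and a negative determinant. Its off-diagonal entries $-M_{12}/m$ and $-M_{21}/m$ are therefore positive. □

In the next lemma we abbreviate $m_{\{i,k\}}$ to $m_{ik}$.

**Lemma 9.** *Let $M$ be admissible and of order three.*

(a) *The principal minors of orders one and two are not all negative.*

(b) *It is impossible that $M_{11},M_{22}>0>M_{33}$ and $m_{12}<0<m_{13}$.*

(c) *If the diagonal is positive and $m_{12}<0<m_{23}$, then $m_{13}>0$ and $M_{31}=M_{32}=0$.*

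**Proof.** (a) Suppose they are all negative. By Lemma 8(a), the off-diagonal entries are positive. For $q=e^1$, the point $-e^1/M_{11}$ is then a nondegenerate solution. The inverse of the submatrix on $\{2,3\}$ is positive, so there is $d=(0,d_2,d_3)$ with $d_2,d_3>0$ and $Md>0$. Thus $d\in F(0)\setminus\bar S$, contradicting (A).

For (b) and (c), scale the rows so that the diagonal entries are $\pm1$. In both parts Lemma 8(a) gives $M_{12},M_{21}>0$, and $M_{12}M_{21}>1$. Applying Lemma 8(b) to $M^{\{i\}}$ shows that, for $\{i,j,k\}=\{1,2,3\}$,
$$M_{ii}=1,\quad m_{ij}>0>m_{ik},\quad\det M<0\quad\Longrightarrow\quad M_{jk}=M_{ji}M_{ik}. \tag{10}$$

(b) By Lemma 8(b), $M_{31}>0$. There are three cases.

- If $m_{23}<0$, then $M_{23}=0$ by Lemma 8(b). In $M^{\{3\}}$ the $(2,2)$ entry is then $1$, the $(1,1)$ entry is $-m_{13}<0$, and the $(2,1)$ entry is $M_{21}>0$. This contradicts Lemma 8(b).
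- If $m_{23}>0$ and $\det M>0$, then by (9) all principal minors of $M^{\{3\}}$ of orders one and two are negative. This contradicts (a).
- If $m_{23}>0$ and $\det M<0$, then (10) gives $M_{32}=M_{31}M_{12}$ and $M_{31}=M_{32}M_{21}$. Hence $M_{12}M_{21}=1$, which is false.

(c) We first exclude $\det M>0$. If also $m_{13}>0$, then $m_{12}$ is the only negative principal minor, and $M^{\{1,2\}}$ contradicts (a). If instead $m_{13}<0$, then $M_{31}>0$ by Lemma 8(a). By (9), $M^{\{2,3\}}$ has a positive diagonal and negative minors on $\{1,2\}$ and $\{1,3\}$. So its $(2,1)$ and $(3,1)$ entries form a positive vector $y$. If $B$ is the submatrix of $M$ on $\{2,3\}$, then $By=-(M_{21},M_{31})^{\mathrm T}<0$. This is impossible, because $B$ is a $P$-matrix.

Thus $\det M<0$, and (10) gives $M_{31}=M_{32}M_{21}$. If $m_{13}<0$, then (10) also gives $M_{21}=M_{23}M_{31}=M_{23}M_{32}M_{21}$, so $m_{23}=0$, which is false. Hence $m_{13}>0$, and (10) gives $M_{32}=M_{31}M_{12}$. Since $M_{12}M_{21}\neq1$, we obtain $M_{31}=M_{32}=0$. □

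These restrictions lead to the following class.

**Definition 10.** A square matrix $E$ of order at least two is *exceptional* if its entries are positive and each principal minor of order $s\ge1$ has sign $(-1)^{s-1}$.

Equivalently, $-E$ has negative entries and negative principal minors. That is, $-E$ is an $N$-matrix of the second category. The LCP with an $N$-matrix was studied by Kojima and Saigal [12], whereas the problem that arises here has matrix $E$.

**Lemma 11.** *Let $M$ be admissible with a positive diagonal. After a simultaneous permutation of rows and columns,*
$$M=\begin{bmatrix}W&0&\cdots&0\\ C_1&E_1&&0\\ \vdots&&\ddots&\\ C_r&0&&E_r\end{bmatrix}, \tag{11}$$
*where $W$ is a $P$-matrix (possibly absent), $r\ge0$, and $E_1,\dots,E_r$ are exceptional.*

**Proof.** For $i\ne k$ write $i\sim k$ if $m_{\{i,k\}}<0$. By Lemma 9(c), if $i\sim k$ and a third index $l$ satisfies $l\not\sim k$, then $l\not\sim i$ and $M_{li}=M_{lk}=0$. So the graph of $\sim$ consists of a set $I_0$ of isolated vertices and disjoint cliques $I_1,\dots,I_r$, and the columns in each clique vanish outside its rows. This gives the zero pattern of (11). Each $E_j$ is positive by Lemma 8(a).

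Suppose that $\delta\subseteq I_0$ is minimal with $m_\delta<0$. Then $|\delta|\ge3$, and by (9) all principal minors of $(M_{\delta\delta})^{-1}$ are negative. This contradicts Lemma 9(a), so $W$ is a $P$-matrix.

Suppose that $j\geq1$ and that $\delta\subseteq I_j$ is a minimal nonempty set for which $m_\delta$ does not have sign $(-1)^{|\delta|-1}$. Again $|\delta|\ge3$. By (9), $(M_{\delta\delta})^{-1}$ has a positive diagonal and negative principal minors of order two. By Lemma 8(a) it is a positive matrix. But $M_{\delta\delta}$ is positive too, and the product of these two matrices cannot be the identity. □

The next lemma describes the LCP with an exceptional matrix. Part (c) uses the Brouwer degree in the manner of [3, Chapter 6].

**Lemma 12.** *Consider* LCP$(q,E)$ *with $E$ exceptional.*

(a) *If $q\ge0$, the only solution is $0$.*

(b) *If $\bar x\ne0$ is a solution, then $F(\bar x)=\{\bar x\}$.*

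(c) *If $q\not\ge0$, there is a nondegenerate solution.*

**Proof.** (a) If $x\ge0$ and $x\ne0$, then $w(x)>0$.

(b) Let $\alpha=\operatorname{supp}\bar x$ and let $D$ be the set of degenerate indices. If $x$ is supported in $\alpha\cup D$ and $w_\alpha(x)=0$, then $x_D$ determines $x$, and
$$w_D(x)=Ax_D,\qquad A:=(E^\alpha)_{DD}. \tag{12}$$
Since $\alpha\ne\emptyset$, formula (9) shows that $-A$ is a $P$-matrix. So $x_D\ge0$ and $Ax_D\ge0$ force $x_D=0$, and hence $x=\bar x$.

(c) Let $\Psi(p):=Ep^+-p^-$. Solutions correspond, through $p=x-w(x)$, to the points with $\Psi(p)=-q$. The map $\Psi$ is continuous and positively homogeneous, and by (a) it vanishes only at $0$. It is therefore proper and has a degree. By (a), the only preimage of $-e$ is $-e$, near which $\Psi$ is the identity. So the degree is $1$, and the local indices of the finitely many preimages of $-q$ add up to $1$.

Let $\bar x$ be a degenerate solution, with corresponding point $\bar p$. As $q\not\ge0$, we have $\bar x\ne0$. Decrease each $q_i$, $i\in D$, by $\varepsilon>0$. Any solution of the new problem with $p$ near $\bar p$ is supported in $\alpha\cup D$ and has $w_\alpha=0$. By (12) it satisfies $x_D\ge0$ and $Ax_D\ge\varepsilon e$, which is impossible. Thus $\Psi$ maps a small neighborhood of $\bar p$ onto a set that is not a neighborhood of $-q$, and the local index at $\bar p$ is $0$. Hence some solution is nondegenerate. □

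We come to the principal result. As above, $I_0,I_1,\dots,I_r$ denote the index sets of the diagonal blocks in (11).

**Theorem 13.** *Let all principal minors of $M$ be nonzero. The following are equivalent:*

(i) *$M$ has the equivalence property.*

(ii) *$M$ satisfies* (A) *and* (B).

(iii) *Some principal pivot transform $G$ of $M$ has, after a simultaneous permutation, the form* (11) *with $W$ a $P$-matrix and $E_1,\dots,E_r$ exceptional, and*
$$(G_{\beta\beta})^{-1}G_{\beta\gamma}(G_{\gamma\gamma})^{-1}\le0 \tag{13}$$
*whenever $\emptyset\ne\gamma\subseteq I_0$, $\beta\subseteq I_j$ for some $j\ge1$, and $|\beta|\ge2$.*

*If these conditions hold, then every principal pivot transform with a positive diagonal can serve as $G$, and the LCP is solvable for every $q$.*

**Proof.** (i)⇒(ii) is clear.

(ii)⇒(iii) *Step 1: some transform has a positive diagonal.* Replace $M$ by a transform with the largest number of positive diagonal entries. Let $I$ index the positive diagonal entries and $J$ the negative ones, and suppose that $J\ne\emptyset$.

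Let $i\in I$ and $j\in J$. If $m_{\{i,j\}}>0$, then Lemma 9(b) gives $m_{\{i,k\}}>0$ for all $k\in I\setminus\{i\}$. The diagonal of $M^{\{i\}}$ would then be positive on $I\cup\{j\}$, contrary to maximality. So $m_{\{i,j\}}<0$, and Lemma 8(b) gives $M_{IJ}=0$.

Consequently, pivoting on any $\alpha\subseteq J$ leaves $M_{II}$ unchanged. By maximality, $m_{\alpha\cup\{j\}}/m_\alpha<0$ for all $\alpha\subseteq J$ and $j\in J\setminus\alpha$. Thus $-M_{JJ}$ is a $P$-matrix.

Take $q_I=e$ and $q_J=0$. If $x$ is a solution, then $x_I$ solves LCP$(e,M_{II})$. By Lemma 11, $M_{II}$ has the form (11). So $x_I$ vanishes on the $P$-matrix block, and then on the other blocks by Lemma 12(a). Moreover, any $x\in S$ with $x_I=0$ has $x_J\ge0$ and $M_{JJ}x_J\ge0$, so $x=0$. Hence $F(0)=\bar S=\{0\}$, and this solution is degenerate. This contradicts (B), so $J=\emptyset$.

*Step 2: the sign condition.* Now let $M$ be any transform with a positive diagonal. By Lemma 11 it has the form (11). Take $\beta,\gamma$ as in (13), and put $\delta=\gamma\cup\beta$ and $B=(M_{\delta\delta})^{-1}$. Then
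$$B_{\beta\gamma}=-(M_{\beta\beta})^{-1}M_{\beta\gamma}(M_{\gamma\gamma})^{-1},$$
and $B_{kk}=m_{\beta\setminus\{k\}}/m_\beta<0$ for $k\in\beta$.

Suppose that $B_{ki}<0$ for some $k\in\beta$ and $i\in\gamma$. Put
$$\bar x=\sum_{l\in\delta\setminus\{i,k\}}e^l,\qquad\bar w=\sum_{l\notin\delta}e^l,\qquad q=\bar w-M\bar x .$$
All solutions agree on $I_0$, because $W$ is a $P$-matrix. So $i$ is degenerate at every solution. On the other hand, any $x\in F(\bar x)$ is supported in $\delta$ and satisfies $(x-\bar x)_\delta=Bw_\delta(x)$. In particular,
$$0\le x_k=B_{ki}w_i(x)+B_{kk}w_k(x).$$
This forces $w_i(x)=w_k(x)=0$, and hence $x=\bar x$. So MPS holds at $\bar x$, contradicting (B). This proves (13) and the assertion about $G$.

(iii)⇒(i) We may assume that $M=G$. Fix $q$, let $x^0$ be the solution of LCP$(q_{I_0},W)$, and put $q^j:=q_{I_j}+C_jx^0$. Then
$$\bar S=\{x^0\}\times\bar S_1\times\dots\times\bar S_r,$$
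where $\bar S_j$ is the solution set of LCP$(q^j,E_j)$. By Lemma 12, $\bar S\neq\emptyset$. We show that the four statements of Definition 1 are all false in the first two cases below and all true in the third.

*Case 1: some $q^j$ is nonnegative and has a zero entry, at $k\in I_j$.* By Lemma 12(a), every solution $\bar x$ vanishes on $I_j$, so $k$ is degenerate at $\bar x$. The vector $Me^k$ is positive on $I_j$ and zero elsewhere. Hence $\bar x+\varepsilon e^k\in F(\bar x)\setminus\bar S$ for small $\varepsilon>0$. So MPS fails at every solution, and by Lemma 2(c) there is no weak sharp minimum.

*Case 2: $x^0$ is degenerate.* Then every solution $\bar x$ is degenerate. It suffices to find $d\in K(\bar x)$ with $d_i(Md)_i>0$ for some $i$, for then MPS fails at $\bar x$ and Lemma 2(c) applies again. For $j\geq0$, let $\alpha_j$ and $D_j$ be the parts in $I_j$ of the support and of the degenerate set of $\bar x$. Fix $i\in D_0$.

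The matrix $A:=(W^{\alpha_0})_{D_0D_0}$ is a $P$-matrix by (9). Let $u$ solve LCP$(-e^i,A)$. Then $u_i>0$, since otherwise $u\circ Au=0$ and $u=0$, which is infeasible. Define $z\in\mathbb R^{I_0}$, supported in $\alpha_0\cup D_0$, by $z_{D_0}=u$ and $(Wz)_{\alpha_0}=0$. Then $(Wz)_{D_0}=Au\ge e^i$. With $\gamma:=\alpha_0\cup\operatorname{supp}u$, the vector $z$ is supported in $\gamma$ and $z_\gamma=(W_{\gamma\gamma})^{-1}e^i$. Set $d_{I_0}:=z$, so that $d_i(Md)_i>0$.

Next fix $j\ge1$, and write $E=E_j$, $\alpha=\alpha_j$ and $c=C_jz$. By (13),
$$(E_{\beta\beta})^{-1}c_\beta\le0\qquad\text{for all }\beta\subseteq I_j\text{ with }|\beta|\ge2 .$$
We choose $d_{I_j}$ as follows, noting that $(Md)_{I_j}=c+Ed_{I_j}$.

- If $\alpha\ne\emptyset$, put $d_\alpha=-(E_{\alpha\alpha})^{-1}c_\alpha$ and $d=0$ on the rest of $I_j$. Then $(Md)_\alpha=0$. For $k\in D_j$ and $\beta=\alpha\cup\{k\}$, block elimination gives
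$$(Md)_k=c_k-E_{k\alpha}(E_{\alpha\alpha})^{-1}c_\alpha=\frac{m_\beta}{m_\alpha}\bigl((E_{\beta\beta})^{-1}c_\beta\bigr)_k\ge0,$$
because $m_\beta/m_\alpha<0$.
- If $\alpha=\emptyset$ and $D_j\ne\emptyset$, put $d_{I_j}=te^k$ with $k\in D_j$ and $t>0$ so large that $c+tEe^k>0$.
- If $\alpha=D_j=\emptyset$, put $d_{I_j}=0$.

The resulting vector $d$ belongs to $K(\bar x)$, as required.

*Case 3: $x^0$ is nondegenerate, and each $q^j$ is positive or has a negative entry.* By Lemma 12(a) and (c), there is a nondegenerate solution. Let $\bar x$ be any solution and let $x\in F(\bar x)$. Since $x^0$ is nondegenerate and the principal submatrices of $W$ are nonsingular, $x_{I_0}=x^0$. Then $x_{I_j}=\bar x_{I_j}$ for each $j\geq1$, by (2) if $q^j>0$ and by Lemma 12(b) otherwise. Thus $F(\bar x)=\{\bar x\}$, and MPS holds at every solution.

It remains to find a weak sharp minimum. By (1) and (3), $f(x)\ge\|x-\bar x\|/(2\tau)$ for $x\in S$ near each of the finitely many solutions $\bar x$. Also, $f(x)/\|x\|^2$ is bounded away from zero for large $x\in S$. Otherwise a limit of normalized feasible points would give $y\ne0$ with $y\ge0$, $My\ge0$ and $\langle y,My\rangle=0$, and the principal submatrix on $\operatorname{supp}y$ would be singular. On the remaining compact part of $S$, the ratio $f(x)/\operatorname{dist}(x,\bar S)$ is continuous and positive. Hence this ratio has a positive lower bound on $S\setminus\bar S$. □

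Condition (13) is a two-sided relative of the $n$-step condition of Pang and Chandrasekaran [15]. For generic data it does not arise.

**Corollary 14.** *Let all minors of $M$, principal or not, be nonzero. Then $M$ has the equivalence property if and only if it is a $P$-matrix or a principal pivot transform of an exceptional matrix.*

**Proof.** By Cramer's rule, each entry of a transform of $M$ is, up to sign, a quotient of minors of $M$. So no entry vanishes, and (11) can have only one diagonal block. By (9), transforms of $P$-matrices are $P$-matrices. Now apply Theorem 13. □

**Example 15.** For $n\ge2$, the principal minors of order $s$ of $E=2ee^{\mathrm T}-I$ equal $(-1)^{s-1}(2s-1)$. So $E$ is exceptional. The exceptional matrices form an open set, so $E$ and all nearby matrices have the equivalence property. Yet LCP$(-e,E)$ has $2^n-1$ isolated solutions: for each nonempty $\alpha$, take $x_i=1/(2|\alpha|-1)$ on $\alpha$ and $x_i=0$ elsewhere.

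The coupling condition (13) is a real restriction. By Theorem 13, the matrix
$$\begin{bmatrix}1&0&0\\ c&1&2\\ c&2&1\end{bmatrix}$$
has the equivalence property if and only if $c\le0$.

We close by extending the finite termination result [6, Corollary 14]. The statement covers all sufficient matrices and all matrices satisfying Theorem 13(iii).

**Corollary 16.** *Let $M$ have the equivalence property and let* LCP$(q,M)$ *be nondegenerate. Then there is $\varepsilon>0$ such that*
$$\emptyset\ne\operatorname*{argmin}_{y\in S}\langle\nabla f(x),y\rangle\subseteq\bar S\qquad\text{for all }x\in S\text{ with }f(x)\le\varepsilon .$$

**Proof.** The linear program is solvable for every $M$ and every $x\in S$ by [6, Lemma 11]. Let $\mu$ be a weak sharp minimum constant, and let $\bar x\in\bar S$ and $y\in S$. By (2), all solutions close to $\bar x$ lie in $F(\bar x)$. So for small $t>0$,
$$f(\bar x+t(y-\bar x))\ge\mu t\operatorname{dist}(y,\operatorname{aff}F(\bar x)).$$
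Dividing by $t$ and letting $t\to0$ gives $\ell_{\bar x}(y)\ge\mu\operatorname{dist}(y,\operatorname{aff}F(\bar x))$. Now $F(\bar x)=S\cap\operatorname{aff}F(\bar x)$, and $S$ has finitely many faces. Hoffman's bound therefore gives $\nu>0$, independent of $\bar x$ and $y$, such that
$$\ell_{\bar x}(y)\ge\nu\operatorname{dist}(y,F(\bar x)).$$

Choose $\varepsilon>0$ with $\|H\|\varepsilon/\mu<\nu$. Let $x\in S$ satisfy $f(x)\le\varepsilon$, and let $\bar x$ be a nearest solution, so that $\|x-\bar x\|\le\varepsilon/\mu$. Let $y$ solve the linear program at $x$, and let $y'$ be its projection on $F(\bar x)$. Then
$$0\ge\langle\nabla f(x),y-y'\rangle\ge\bigl(\nu-\|H\|\varepsilon/\mu\bigr)\|y-y'\| .$$
Hence $y=y'\in F(\bar x)\subseteq\bar S$. □
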